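# An Arbitrary Kernel Can Be Worth Two Mercer Kernels in Distribution-Free Classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

The smooth support vector machine (SSVM) of Lee and Mangasarian accepts any kernel, symmetric or not. We prove that this freedom enlarges what can be learned. For every $\varepsilon>0$ there is a class of classifiers on a countable set that the SSVM, with one bounded nonsymmetric kernel, learns under every distribution, with error $O(m^{-1/2}\log^4 m)$ from $m$ noise-free examples. Yet for every $m$ and every symmetric kernel fixed in advance, there are a target in the class and a distribution on which all kernel expansions over $m$ examples have error at least $\frac12-\varepsilon$. Nothing is assumed about the size of that kernel, the margin or the training rule. More generally, $r$ arbitrary kernels can defeat any $2r-1$ symmetric kernels used jointly, whereas on a countable set $2r$ Mercer kernels always reproduce their expansions. A second separation concerns partially defined classifiers. There the SSVM succeeds with a symmetric indefinite kernel, while the classical support vector machine fails even if it may choose its kernel from any finite list. The examples are very large, and the separations are qualitative.

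## 1 Introduction

The classical support vector machine needs a Mercer kernel, that is, a symmetric positive semidefinite one. Mangasarian [14] removed this requirement by penalizing the coefficients of the kernel expansion. Lee and Mangasarian [13] turned the resulting problem into the SSVM, which is smooth and strongly convex for every kernel, and used it to separate a checkerboard with an indefinite kernel. This raises a basic question. Can such a machine learn something that cannot be learned with *any* Mercer kernel, however well designed?

We show that it can. By the representer theorem [19], support vector machines, kernel ridge regression and kernel logistic regression all return kernel expansions over the training points. Our main result, Theorem 4.3, gives a class that the SSVM learns under every distribution, but for which no fixed symmetric kernel even *has* accurate expansions on every problem. The lower bound concerns only the sign of the expansion, and it allows unbounded kernels and arbitrary real coefficients. With Proposition 4.1 it determines the worst-case price of Mercer's condition on countable sets: replacing $r$ arbitrary kernels takes exactly $2r$ Mercer kernels.

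Indefinite and nonsymmetric kernels have long been used in algorithms [20, 16, 11]. He et al. [11] report experiments in which a nonsymmetric kernel beats its symmetrization. The closest earlier theorem is due to Balcan, Blum and Srebro [5], who separate general similarity functions from large margin kernels. Their result is for a fixed distribution, counts only labeled examples, and bounds the margin of the competing kernel rather than its error.

A second line of work, begun by Ben-David, Eiron and Simon [7], bounds the dimension or margin of fixed feature maps. See [3] and the recent distribution-free separations [17, 6]. Kamath, Montasser and Srebro [12] point out that such distribution-free bounds concern the usual guarantees for a kernel method, and need not limit the method itself. They also give a lower bound from the representer theorem. That bound uses only the dimension of the span of the kernel columns, so it cannot distinguish symmetric from nonsymmetric kernels.

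The paper is organized as follows. Section 2 gives a condition under which the SSVM learns a class. Section 3 contains our main tool, which reduces arbitrary real kernels on a certain large colored graph to kernels given by a finite table. Section 4 proves the main result, and Section 5 treats symmetric indefinite kernels. A generalization bound of a standard type is proved in the Appendix.

We now fix notation. A prime denotes transposition, $[n]=\{1,\dots,n\}$, and $\operatorname{sgn}t$ is $1$ for $t>0$ and $-1$ otherwise. The input set $X$ is countable, so it may be regarded as a subset of the real line. A *concept* is a function $h$ from a subset of $X$ to $\{\pm1\}$, and it is *total* if it is defined on all of $X$. Partial concepts are studied in [2]; large margin classifiers are the usual example. A *problem* from a class $H$ is a pair $(h,P)$, with $h\in H$ and $P$ a distribution on the domain of $h$.

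An *$r$-kernel* is any map $K=(K_1,\dots,K_r):X\times X\to\mathbb R^r$, and a *kernel* is a $1$-kernel. We call $K$ *bounded* if all $|K_l|\le1$, and *symmetric* if $K(x,z)=K(z,x)$. A *$K$-expansion* with centers in a finite set $S$ is a function

$$f(x)=\sum_{z\in S}v_z'K(x,z)-\gamma,\qquad v_z\in\mathbb R^r,\ \gamma\in\mathbb R. \tag{1}$$

Its error is $\operatorname{err}(f)=P\{\operatorname{sgn}f\ne h\}$.

Besides Ramsey's theorem and the inequalities of Hoeffding, Sauer and Paley–Zygmund, we use three known facts.

**(F1)** Projections of semialgebraic sets are semialgebraic (Tarski–Seidenberg). If $M\ge n\ge2$, then $M$ polynomials of degree at most $D$ in $n$ variables have at most $(50DM/n)^n$ sign patterns, zeros included [21], [15, Theorem 6.2.1]. In particular, the sections of a semialgebraic set form a family of finite VC dimension.

**(F2)** If $\zeta_1,\dots,\zeta_n$ are independent and $\mathcal A$ has VC dimension at most $D$, then
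$$\Pr\Big\{\sup_{A\in\mathcal A}\Big|\sum_i\big(1_A(\zeta_i)-\Pr\{\zeta_i\in A\}\big)\Big|>\eta n\Big\}\le 8(n+1)^D\exp(-n\eta^2/32).$$
See [9, Theorem 12.5], whose symmetrization proof does not need identical distributions.

**(F3)** If $n$ of the real numbers $z_i$ have $|z_i|\ge\lambda>0$, then the sum $\sum\pm z_i$ with independent fair signs lies in a given half-open interval of length $2\lambda$ with probability at most $2^{-n}\binom{n}{\lfloor n/2\rfloor}\le(n+1)^{-1/2}$ [10].

## 2 Learning with the Smooth Support Vector Machine

Let $x_1,\dots,x_m$ be drawn independently from $P$, where $m\ge2$, and let $y_i=h(x_i)$. Put $p(q,\alpha)=\alpha^{-1}\log(1+\exp(\alpha q))$ and $p(q,\infty)=q_+$. For an $r$-kernel $K$ we solve

$$\min_{v,\gamma}\ \frac12\sum_{i=1}^m p\big(1-y_if(x_i),\alpha\big)^2+\frac12\big(\|v\|_2^2+\gamma^2\big),\qquad f(x)=\frac1{\sqrt m}\sum_{j=1}^m v_j'K(x,x_j)-\gamma. \tag{2}$$

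For $r=1$ this is exactly problem (25) of [13], with $\nu=1$, kernel $K/\sqrt m$ and $v=Du$. For $r>1$ the $r$ kernel matrices are placed side by side.

Define the *edge* of a bounded $K$ on $H$ as the following infimum over all problems from $H$:

$$\theta(K,H)=\inf_{(h,P)}\Big(\big|\mathbb E_{x\sim P}h(x)\big|+\mathbb E_{z\sim P}\big\|\mathbb E_{x\sim P}h(x)K(x,z)\big\|_\infty\Big). \tag{3}$$

This combines the weak learning condition of boosting [18] with the use of random centers in [4]. We show that a positive edge suffices for learning. Below, $C$ denotes an absolute constant.

**Lemma 2.1** Let $K$ be a bounded $r$-kernel, and fix $\beta\ge1$, $k\ge0$ and $0<\delta<1$. With probability at least $1-\delta$ the following holds. Every $K$-expansion $f$ with centers in the sample, with $\sum_z\|v_z\|_1+|\gamma|\le\beta$, and with $y_if(x_i)<\frac12$ for at most $k$ indices $i$, satisfies
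$$\operatorname{err}(f)\le \frac Cm\Big(k+\beta^2\log^2(rm)+\log\frac2\delta\Big).$$

The proof is in the Appendix.

**Theorem 2.2** Let $K$ be a bounded $r$-kernel with $\theta=\theta(K,H)>0$, and let $1\le\alpha\le\infty$. For every problem from $H$, with probability at least $1-\delta$ the solution of (2) satisfies

$$\operatorname{err}(f)\le C\Big(\frac{r\log^4(rm)}{\theta\sqrt m}+\frac{\log(2/\delta)}m\Big). \tag{4}$$

**Proof** Let $q_i=1-y_if(x_i)$, and let $a_i$ be the derivative of $\frac12p(\cdot,\alpha)^2$ at $q_i$. Then $0\le a_i\le(q_i)_++1$. Also $a_i\le\exp(2q_i)$ when $q_i\le0$, and $a_i\ge\frac14$ when $q_i\ge\frac12$. The optimality conditions are

$$v_j=\frac1{\sqrt m}\sum_ia_iy_iK(x_i,x_j),\qquad \gamma=-\sum_ia_iy_i. \tag{5}$$

They give $\|v\|_2^2+\gamma^2=\sum_ia_i(1-q_i)$. Put $\sigma=\max\{1,\sum_ia_i\}$ and $L=3+\log m$. Since $a_i|q_i|\le1/m$ when $q_i<-\log m$,

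$$\|a\|_2^2+\|v\|_2^2+\gamma^2\le\sum_ia_i\big(2+(-q_i)_+\big)\le L\sigma. \tag{6}$$

Comparison with the objective at the origin gives $\gamma^2\le4m$. If $\sigma>1$, apply (3) to the distribution that gives weight $a_i/\sigma$ to $x_i$. By (5) and (6),
$$\theta\sigma\le|\gamma|+\frac{\sqrt m}\sigma\|a\|_2\|v\|_2\le2\sqrt m+\frac{L\sqrt m}2\le2L\sqrt m.$$
Hence $\sigma\le2L\sqrt m/\theta$. This also holds when $\sigma=1$, because $\theta\le2$.

At most $4\sigma$ indices have $y_if(x_i)<\frac12$. By (6), $(\|v\|_1/\sqrt m+|\gamma|)^2\le(r+1)L\sigma$. Now apply Lemma 2.1 with $k=8L\sqrt m/\theta$ and $\beta^2=2(r+1)L^2\sqrt m/\theta$. $\Box$

## 3 A Reduction from Kernels to Tables

A real kernel value can store unlimited information, and an expansion can recover very small terms by cancellation. We therefore cannot round the competing kernel. Instead we build a colored graph on which the kernel does no better than one that sees only the position and color of each edge. The counting step below follows the use of Warren's theorem in [1, 7], and the product structure is the "number on the forehead" pattern of [8].

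Let $I$ be a set of $N\ge2$ indices and $\Sigma$ a finite set of colors. A *table* is a map $t:I\times\Sigma\to\mathbb R^d$. A function on $\Omega=[\Delta]^I$ *ignores* $a\in I$ if it does not depend on the coordinate $\omega_a$.

**Lemma 3.1** For each $c\in\Sigma^I$ let $W_c\subseteq(\mathbb R^d)^I$ be semialgebraic. Suppose that for every table $t$ there is a $c$ with $(t(a,c_a))_{a\in I}\notin W_c$. Then there are $\Delta$ and functions $c_a:\Omega\to\Sigma$, each ignoring its index $a$, with the following property. For all functions $w_a:\Omega\to\mathbb R^d$, each ignoring its index, there is an $\omega$ such that
$$(w_a(\omega))_{a\in I}\notin W_{c(\omega)},\qquad\text{where } c(\omega)=(c_a(\omega))_{a\in I}.$$

**Proof** We replace the colors by fresh random ones, one index at a time. For $J\subseteq I$, a *$J$-strategy* consists of functions $w_b(\omega)$ for $b\notin J$ and $t_b(\omega,c)$, $c\in\Sigma$, for $b\in J$. All have values in $\mathbb R^d$ and ignore their index.

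Draw $\omega$ uniformly. An index $b\notin J$ gets the color $c_b(\omega)$ and the entry $w_b(\omega)$. An index $b\in J$ gets an independent uniform color $c$ and the entry $t_b(\omega,c)$. The *value* of the strategy is the probability that the vector of entries lies in the set $W$ belonging to the vector of colors. Let $V_J$ be the supremum of these values.

An $I$-strategy is a table for each $\omega$, so $V_I\le1-|\Sigma|^{-N}$. Put $\eta=|\Sigma|^{-N}/(4N)$. We shall choose the functions $c_a$ so that

$$V_J\le V_{J\cup\{a\}}+3\eta\qquad\text{for all } J \text{ and all } a\notin J. \tag{7}$$

This gives $V_\emptyset<1$, which proves the lemma.

Fix $J$, $a\notin J$ and a $J$-strategy. Write $\omega=(\xi,j)$ with $j=\omega_a$. Let $s(\xi,j)$ be the real vector that lists $c_b(\omega)$ and $w_b(\omega)$ for $b\notin J\cup\{a\}$, and all $t_b(\omega,c)$ for $b\in J$. Colors are coded by integers.

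Let $\Phi(s,c,\tau)$ be the probability of success, over the fresh colors, when these data equal $s$ and index $a$ has color $c$ and entry $\tau$. It is an average of finitely many indicators of semialgebraic sets, and it depends only on $J$, $a$ and the sets $W_c$. Define
$$\Psi(\xi,c)=\max_\tau\mathbb E_j\Phi(s(\xi,j),c,\tau).$$
The maximum exists because only finitely many values occur. The value of the strategy is at most $\mathbb E_\xi\Psi(\xi,c_a(\xi))$. Taking $t_a(\xi,c)$ to be a maximizer shows that $V_{J\cup\{a\}}\ge\mathbb E_\xi\mathbb E_c\Psi(\xi,c)$, with $c$ uniform.

We next approximate $\Psi$ by a member of a small family. Sample $n$ independent uniform values of $j$. By (F1) and (F2), there is an $n$, depending only on $\Phi$ and $\eta$, such that for each $\xi$ the expected supremum over $(c,\tau)$ of the sampling error in $\mathbb E_j\Phi$ is at most $\eta$. Averaging over $\xi$, we can fix $j_1,\dots,j_n$ so that

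$$g(\xi,c)=\max_\tau\frac1n\sum_{i=1}^n\Phi(s(\xi,j_i),c,\tau)\quad\text{satisfies}\quad \mathbb E_\xi\max_c|g(\xi,c)-\Psi(\xi,c)|\le\eta. \tag{8}$$

By (F1), $g(\xi,\cdot)$ is determined by the signs of a fixed finite list of polynomials in $s(\xi,j_1),\dots,s(\xi,j_n)$. Each component of $s(\cdot,j_i)$ ignores a specified one of the $N-1$ coordinates of $\xi$, so it is described by $\Delta^{N-2}$ real numbers. Treat all these numbers as free variables. The whole function $g$ is then determined by the signs of $O(\Delta^{N-1})$ polynomials of bounded degree in $O(\Delta^{N-2})$ variables. By (F1), $g$ belongs to a family $\mathcal G_{J,a}$ of $[0,1]$-valued functions with
$$|\mathcal G_{J,a}|\le\exp\big(O(\Delta^{N-2}\log\Delta)\big).$$
This family depends neither on the strategy nor on the functions $c_b$.

Now choose the $\Delta^{N-1}$ values of each $c_a$ independently and uniformly. By Hoeffding's inequality, a fixed $g$ violates

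$$\mathbb E_\xi g(\xi,c_a(\xi))\le\mathbb E_\xi\mathbb E_cg(\xi,c)+\eta \tag{9}$$

with probability at most $\exp(-2\eta^2\Delta^{N-1})$. For large $\Delta$, some choice therefore satisfies (9) for all $J$, $a$ and $g\in\mathcal G_{J,a}$. Together, (8) and (9) give (7). $\Box$

We apply the lemma with $I$ the set of unordered pairs $ij$ from $[R]$, where $R\ge3$.

**Construction 3.2** For $i\in[R]$ and $\omega\in\Omega$, define the point
$$x_i(\omega)=\big(i,\ (\omega_a)_{a\not\ni i}\big).$$
Call two points *linked* if they equal $x_i(\omega)$ and $x_j(\omega)$ for some $\omega$ and some $i\ne j$. These two points determine, and are determined by, $i$, $j$ and the coordinates of $\omega$ other than $\omega_{ij}$. Hence a linked pair has a well defined color $c_{ij}(\omega)$.

The construction has two properties that we need.

**(P1)** If $G$ is a symmetric $d$-kernel, then $w_{ij}(\omega)=G(x_i(\omega),x_j(\omega))$ depends only on the unordered pair $ij$ and on $\omega$, and it ignores $ij$.

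**(P2)** A point outside $\{x_1(\omega),\dots,x_R(\omega)\}$ is linked to at most two points of this set.

Property (P1) is immediate. For (P2), let $x=x_i(\tilde\omega)\ne x_i(\omega)$. Then $\tilde\omega_a\ne\omega_a$ for some pair $a\not\ni i$. If $x$ is linked to $x_j(\omega)$, the two points cannot both record coordinate $a$, so $j\in a$.

## 4 Arbitrary Kernels versus Symmetric Kernels

We begin with the easy direction.

**Proposition 4.1** For every $r$-kernel $K$ on a countable set there are $2r$ Mercer kernels such that every $K$-expansion is an expansion in these kernels with the same centers.

**Proof** It suffices to treat $r=1$ and $X\subseteq\{1,2,\dots\}$. For $x\ne z$ put
$$G_1(x,z)=\frac{xK(x,z)-zK(z,x)}{x-z},\qquad G_2(x,z)=\frac{K(x,z)-K(z,x)}{x-z},$$
and put $G_1(z,z)=K(z,z)+zG_2(z,z)$. Both kernels are symmetric, and $K(\cdot,z)=G_1(\cdot,z)-zG_2(\cdot,z)$.

A symmetric $G$ is positive semidefinite if $G(z,z)\ge1+2^z\sum_{x<z}G(x,z)^2$ for all $z$. This follows from $2|G(x,z)\xi_x\xi_z|\le2^{-z}\xi_x^2+2^zG(x,z)^2\xi_z^2$. Taking each $G_2(z,z)$ large enough ensures the condition for both kernels. $\Box$

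We now show that $2r-1$ symmetric kernels do not suffice, even for a rough approximation of signs. An $r$-kernel carries $2r$ numbers on each pair of points, $r$ in each direction. With only $2r-1$ numbers available, one of these signals can be imitated on average by the others. We put the labels in that signal and use the others to mask it.

Fix $r\ge1$ and $0<\varepsilon<\frac12$. Put $d=2r-1$ and $\eta=\varepsilon/6$. Choose integers $M$ and $T$ with

$$2/M^2\le\eta,\qquad(4M+1)\sqrt{12d/T}\le\eta. \tag{10}$$

Next choose $k\ge2T/\eta$ and two $k\times k$ matrices $Q$ and $Y$ such that:

**(a)** $Q$ is symmetric, its diagonal entries are $1$, and its other entries are at most $1/(2d)$ in absolute value.

**(b)** $Y$ has entries $\pm1$. For every $V\in\mathbb R^{k\times k}$ and $b\in\mathbb R^k$, we have $\operatorname{sgn}((QV)_{gu}+b_g)\ne Y_{gu}$ for at least $(\frac12-\eta)k^2$ pairs $(g,u)$.

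Such matrices exist for all large $k$. Let $\rho$ be the least integer above $16d^2\log k$. By Hoeffding's inequality, the Gram matrix of $k$ random vectors in $\{\pm\rho^{-1/2}\}^\rho$ satisfies (a) with positive probability. The matrices $((QV)_{gu}+b_g)$ then form a linear space of dimension at most $k(\rho+1)$. Applying $\operatorname{sgn}$ to them gives at most $(k^2+1)^{k(\rho+1)}=\exp(o(k^2))$ patterns. A random $Y$ violates (b) for a given pattern with probability at most $\exp(-2\eta^2k^2)$. Note that $k$ depends only on $r$ and $\varepsilon$.

We use $2r+1$ colors. A pair $ij$ either has color $0$, meaning no arc, or carries one arc, which has a direction and a *channel* in $[r]$. Given an integer $s$, a *block* of a coloring $c\in\Sigma^I$ is a set $B\subseteq[R]$ of size $s$ with labels $y\in\{\pm1\}^B$ such that:

1. Every arc has both ends in $B$.
2. There are a channel $l$, a linear order $\prec$ on $B$, and a partition of $B$ into at most $k^2$ *cells*, with $y$ constant on each cell. For $i\prec j$, the pair $ij$ carries the arc $j\to i$ of channel $l$ if and only if $i$ and $j$ lie in the same cell.

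Call $(B,y)$ *hard* for $w\in(\mathbb R^d)^I$ if, for every $S\subseteq B$ with $|S|\le m$ and all $v_j\in\mathbb R^d$ and $\gamma\in\mathbb R$, at least $(\frac12-\varepsilon)s$ indices $i\in B\setminus S$ satisfy
$$\operatorname{sgn}\Big(\sum_{j\in S}v_j'w_{ij}-\gamma\Big)\ne y_i.$$

**Lemma 4.2** For every $m$ there are $s$ and $R$ with the following property. For every table $t:I\times\Sigma\to\mathbb R^d$, some coloring $c$ has a block that is hard for $(t(a,c_a))_{a\in I}$.

**Proof** *Step 1: a dependent arc.* Put $\varphi_{ij}(c)=t(ij,c)-t(ij,0)$. The $2r$ arcs on a pair give $2r$ vectors in $\mathbb R^{2r-1}$, so these vectors are linearly dependent. Dividing a dependence by a coefficient of largest absolute value gives an arc $c^*_{ij}$ with

$$\varphi_{ij}(c^*_{ij})=\sum_c\delta_{ij}(c)\varphi_{ij}(c),\qquad|\delta_{ij}(c)|\le1. \tag{11}$$

The sum runs over the other $d$ arcs, which we call *spare*.

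We fix $s$ in Step 4, independently of $t$. For $R$ large in terms of $s$ and $r$, Ramsey's theorem gives a set $B$ of size $s$ on which all the arcs $c^*_{ij}$ have the same channel $l$ and the same direction relative to the order of $[R]$. Take $\prec$ to be that order or its reverse, so that $c^*_{ij}$ is $j\to i$ for $i\prec j$.

*Step 2: a random coloring.* Give each $i\in B$ an independent uniform cell $(g_i,u_i)\in[k]^2$, with *row* $g_i$ and *column* $u_i$, and the label $y_i=Y_{g_iu_i}$. Pairs not contained in $B$ get color $0$. Given the cells, color the pairs in $B$ independently as follows.

- If $g_i=g_j$, use $c^*_{ij}$ when $u_i=u_j$, and $0$ otherwise.
- If $g_i\ne g_j$, pick a spare arc $c$ uniformly. Use it with probability $\frac12+d\,\delta_{ij}(c)\,Q_{g_ig_j}1\{u_i=u_j\}$, and use $0$ otherwise.

These probabilities lie in $[0,1]$ by (a). For every outcome, $(B,y)$ is a block.

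*Step 3: the error at one point.* Fix $S\subseteq B$ and condition on the cells of its members. Fix $v$, $\gamma$ and $i\in B\setminus S$, and let $f=\sum_{j\in S}v_j't(ij,c_{ij})-\gamma$. We claim that

$$\Pr\{\operatorname{sgn}f\ne y_i\}\ge\tfrac12-4\eta. \tag{12}$$

Put $\pi_j(c)=v_j'\varphi_{ij}(c)$, so that $f=f_0+\sum_j\pi_j(c_{ij})$ for a constant $f_0$. For each $j\in S$ take, independently, a uniform spare arc $\hat c_j$ of the pair $ij$ and a fair sign $\xi_j$. Define
$$N_j=\tfrac12(1+\xi_j)\pi_j(\hat c_j),\qquad\mu_j=\mathbb E\,\pi_j(\hat c_j)^2,\qquad\lambda_u^2=\sum_{j:\,u_j=u}\mu_j,$$
$$V_{gu}=\sum_{j:\,(g_j,u_j)=(g,u)}\pi_j(c^*_{ij}),\qquad F_{gu}=(QV)_{gu}+f_0+\sum_{j:\,g_j\ne g}N_j.$$
For every outcome, $F$ has the form in (b). Hence the average over $(g,u)$ of $\Pr\{\operatorname{sgn}F_{gu}\ne Y_{gu}\}$ is at least $\frac12-\eta$.

Given that $i$ has cell $(g,u)$, the terms $\pi_j(c_{ij})$ are independent and of three kinds.

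- Those with $g_j=g$ are deterministic and sum to $V_{gu}$.
- Those with $g_j\ne g$ and $u_j\ne u$ are distributed as $N_j$.
- Those with $g_j\ne g$ and $u_j=u$ have mean $\mathbb EN_j+Q_{gg_j}\pi_j(c^*_{ij})$, by (11), and second moment at most $\mu_j$.

Realize the terms of the second kind as $N_j$, and those of the third kind independently of everything else. This gives a variable $f_{gu}$ with the conditional law of $f$. Since $Q_{gg}=1$, the difference $f_{gu}-F_{gu}$ has mean zero, and so

$$\mathbb E(f_{gu}-F_{gu})^2\le2\lambda_u^2. \tag{13}$$

Let $U$ consist of $T$ columns with the largest values $\lambda_u$, and let $\lambda=\min_{u\in U}\lambda_u$. Call a row $g$ *exceptional* if, for some $\tilde u\in U$, the indices $j$ in cell $(g,\tilde u)$ contribute more than half of $\lambda_{\tilde u}^2$. At most $T$ rows are exceptional. We show that

$$\Pr\{\operatorname{sgn}f_{gu}\ne\operatorname{sgn}F_{gu}\}\le2\eta\qquad\text{if } u\notin U \text{ and } g \text{ is not exceptional.} \tag{14}$$

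The excluded cells form a fraction at most $2T/k\le\eta$, so (12) follows from (14).

If $\lambda=0$, then (14) is immediate from (13). Let $\lambda>0$. By (13) and (10), $|f_{gu}-F_{gu}|>M\lambda$ has probability at most $\eta$. It remains to bound the probability that $|F_{gu}|\le M\lambda$.

For $\tilde u\in U$ put
$$Z_{\tilde u}=\frac12\sum_{j:\,u_j=\tilde u,\ g_j\ne g}\xi_j\pi_j(\hat c_j).$$
These variables are independent, and $\mathbb EZ_{\tilde u}^2\ge\lambda^2/8$. Since $\mathbb E\,\pi_j(\hat c_j)^4\le d\mu_j^2$, we have $\mathbb EZ_{\tilde u}^4\le3d(\mathbb EZ_{\tilde u}^2)^2$. The Paley–Zygmund inequality gives $\Pr\{|Z_{\tilde u}|\ge\lambda/4\}\ge1/(12d)$. The number $n$ of columns in $U$ where this happens therefore dominates a binomial variable with parameters $T$ and $1/(12d)$. Consequently $\mathbb E(n+1)^{-1}\le12d/T$.

Condition on all $\hat c_j$, on all $|Z_{\tilde u}|$, and on the signs $\xi_j$ that occur in no $Z_{\tilde u}$. Then $F_{gu}$ is a constant plus $\sum\pm|Z_{\tilde u}|$, with independent fair signs. The interval $[-M\lambda,M\lambda]$ is covered by $4M+1$ half-open intervals of length $\lambda/2$. By (F3), Jensen's inequality and (10),
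$$\Pr\{|F_{gu}|\le M\lambda\}\le(4M+1)\,\mathbb E(n+1)^{-1/2}\le\eta.$$
This proves (14), and with it (12).

*Step 4: all expansions at once.* Fix $S$ with $|S|\le m$ and condition on its cells. The vectors $\big((t(ij,c_{ij}))_{j\in S},\,y_i\big)$, $i\in B\setminus S$, are independent. As $(v,\gamma)$ varies, the misclassification events form a family of VC dimension at most $dm+1$. By (12) and (F2), every $(v,\gamma)$ makes at least $(\frac12-5\eta)(s-m)$ errors on $B\setminus S$, except with probability at most
$$8(s+1)^{dm+1}\exp\big(-(s-m)\eta^2/32\big).$$
There are at most $(s+1)^m$ sets $S$. Choose $s\ge m/\eta$ so large that the total failure probability is below $1$. Since $(\frac12-5\eta)(s-m)\ge(\frac12-\varepsilon)s$, the block is hard for some outcome. $\Box$

We can now prove the main result.

**Theorem 4.3** Let $r\ge1$ and $0<\varepsilon<\frac12$. There are a countable set $X$, a class $H$ of total concepts on $X$, and a bounded $r$-kernel $K$ such that:

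(i) $\theta(K,H)>0$. Hence the SSVM (2) satisfies (4) for every $h\in H$ and every distribution on $X$.

(ii) For every $m$ and every symmetric $(2r-1)$-kernel $G$ on $X$, there is a problem $(h,P)$ from $H$ on which every $G$-expansion with at most $m$ centers in the support of $P$ has error at least $\frac12-\varepsilon$.

**Proof** For each $m$ take $s$ and $R$ from Lemma 4.2. Let $W_c$ be the set of $w$ for which no block of $c$ is hard. It is semialgebraic by (F1), and Lemma 4.2 supplies the hypothesis of Lemma 3.1. Construction 3.2 now gives a finite set $X_m$ with arcs on some of its linked pairs. Let $X$ be the disjoint union of the sets $X_m$.

For every $m$, every $\omega$ and every block $(B,y)$ of $c(\omega)$, include in $H$ the concept that equals $y_i$ at $x_i(\omega)$ for $i\in B$, and equals $-1$ everywhere else. Put
$$n=k^2,\qquad\tau=\tfrac14(2n+1)^{-n-1},\qquad\kappa=\tau^2/2.$$
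These numbers do not depend on $m$. Define

$$K_l(x,z)=\begin{cases}1&\text{if } x=z,\\ \kappa&\text{if there is an arc } z\to x \text{ of channel } l,\\ 0&\text{otherwise.}\end{cases} \tag{15}$$

(i) Let $(h,P)$ be a problem. Identify the block $B$ of $h$ with its set of points, and let $l$ and $\prec$ be its channel and order. If $|\mathbb Eh|\ge\frac12$, the quantity in (3) is at least $\frac12$. Otherwise $P(B)\ge\frac14$, because $h=-1$ outside $B$. For $z\in B$ let

- $a(z)$ be the mass of the points $x\in B$ with $x\succ z$;
- $b(z)$ be the mass of the points $x\preceq z$ in the cell of $z$;
- $o(z)$ be the mass of the points outside $B$ that receive an arc from $z$.

By (P2) and condition 1 for a block, $\sum_{z\in B}o(z)\le2$. Hence $\sum_{z\in B}o(z)^2\le2$. Condition 2 gives

$$h(z)\,\mathbb E_xh(x)K_l(x,z)\ge(1-\kappa)P(z)+\kappa\big(b(z)-a(z)-o(z)\big). \tag{16}$$

We find a set $Z\subseteq B$ with $P(Z)\ge\tau$ on which $b-a\ge\tau$. Assign to $z$ the segment $(a(z),a(z)+P(z)]$. These segments partition $(0,P(B)]$.

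Put $\tau_j=(2n+1)^j\tau$, so that $\tau_{n+1}=\frac14$. The interval $J_j=(\tau_{j-1},\tau_j]$ has length $2n\tau_{j-1}$. There are at most $n$ cells, so for each $j\in[n+1]$ the segments of some cell cover a length at least $2\tau_{j-1}$ of $J_j$. The same cell occurs for two indices $j<j^*$. Let $Z$ consist of the points of that cell whose segments meet $J_j$.

Then $P(Z)\ge\tau$. For $z\in Z$ we have $a(z)<\tau_j$. Every point whose segment meets $J_{j^*}$ is $\preceq z$, so $b(z)\ge2\tau_{j^*-1}\ge2\tau_j$. Thus $b(z)-a(z)\ge\tau$.

Multiply (16) by $P(z)$ and sum over $Z$. Using $\frac12P(z)^2-\kappa P(z)o(z)\ge-\frac12\kappa^2o(z)^2$, we obtain
$$\mathbb E_z\big|\mathbb E_xh(x)K_l(x,z)\big|\ge\kappa\tau^2-\kappa^2=\tau^4/4.$$
Hence $\theta(K,H)\ge\tau^4/4$.

(ii) Restrict $G$ to $X_m$. By (P1) and Lemma 3.1, there is an $\omega$ such that some block $(B,y)$ of $c(\omega)$ is hard for $w_{ij}=G(x_i(\omega),x_j(\omega))$. Take the corresponding concept $h$, and let $P$ be uniform on $\{x_i(\omega):i\in B\}$. The assertion is then the definition of hardness. $\Box$

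For $r=1$, the kernel (15) is the identity plus a multiple of the adjacency matrix of a directed graph. The SSVM learns $H$ with it. No method that returns an expansion over its training points learns $H$ with a Mercer kernel fixed in advance. This remains true if that kernel depends on $m$, if unlabeled examples are among the $m$ centers, and if the coefficients are chosen with full knowledge of $h$ and $P$.

## 5 Indefinite Kernels versus the Classical Support Vector Machine

The indefinite kernel tested in [13] is symmetric, so the separation in Theorem 4.3 does not cover kernels of its kind. The SSVM has a second freedom, however: its coefficients may have either sign.

Call an expansion (1) with $r=1$ *sign constrained* if $h(z)v_z\ge0$ for every center $z$. By the optimality conditions, the classical support vector machine with a Mercer kernel returns such an expansion. This holds for the hard margin, and for the hinge, squared hinge and logistic losses with any regularization weight.

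**Theorem 5.1** There are a countable set $X$, a class $H$ of partial concepts, and a symmetric indefinite kernel $K$ with values in $\{0,\frac12,\pm1\}$ such that:

(i) $\theta(K,H)\ge1/48$. Hence the SSVM (2) satisfies (4) on every problem from $H$.

(ii) For every $m$, every $\varepsilon>0$ and every finite list of symmetric kernels, there is a problem $(h,P)$ from $H$ with the following property. Every sign constrained expansion in any one kernel of the list, with at most $m$ centers in the support of $P$, has error at least $\frac14-\varepsilon$. If the list has one member, the error is at least $\frac12-\varepsilon$.

**Proof** Let $\Sigma=\{0,\pm1\}$. A block of a coloring $c$ now means a labeled set $(B,y)$ of size $s$ with a partition $B=B_+\cup B_-$, where one part may be empty. We require $c_{ij}=y_iy_j$ inside $B_+$, $c_{ij}=-y_iy_j$ inside $B_-$, and $c_{ij}=0$ between the parts.

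Let $d$ be the length of the list. Increasing $m$ only strengthens (ii), so it suffices to treat $\varepsilon=1/m$. Consider a table $t=(t_1,\dots,t_d)$. For even $s$ and large $R$, Ramsey's theorem gives a set $B$ of size $s$ and signs $\sigma_1,\dots,\sigma_d$ with
$$\sigma_l\big(t_l(ij,1)-t_l(ij,-1)\big)\le0\qquad\text{for all } l \text{ and all pairs } ij \text{ in } B.$$
If $d=1$, put $B_{\sigma_1}=B$. Otherwise split $B$ into equal parts. Choose independent fair labels and color the pairs in $B$ accordingly. Give all other pairs color $0$.

Fix $l$ and $S\subseteq B$ with $|S|\le m$, and condition on the labels in $S$. Fix $\gamma$ and coefficients with $y_jv_j\ge0$. At $i\in B_{\sigma_l}\setminus S$, the expansion in $t_l$ has the value $\beta_i+y_iZ_i$, where $\beta_i$ and $Z_i$ do not depend on $y_i$ and
$$Z_i=\frac12\sum_{j\in S\cap B_{\sigma_l}}y_jv_j\,\sigma_l\big(t_l(ij,1)-t_l(ij,-1)\big)\le0.$$
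The value for $y_i=1$ is thus at most the value for $y_i=-1$. So $i$ is misclassified with probability at least $\frac12$.

Apply (F2) as in Step 4 of Lemma 4.2, with a union bound over $S$ and $l$. For $s$ large in terms of $m$ and $d$, some labeling makes every such expansion err at $(\frac12-\varepsilon)|B_{\sigma_l}|$ or more indices outside $S$. This number is at least $(\frac14-\varepsilon)s$, and it equals $(\frac12-\varepsilon)s$ when $d=1$.

Call a block hard for $w\in(\mathbb R^d)^I$ if these error counts hold for all sign constrained expansions, with at most $m$ centers in the block, in each component of $w$. Let $W_c$ be the semialgebraic set of $w$ for which no block of $c$ is hard. Lemma 3.1 and Construction 3.2 give a colored set $X_{m,d}$. Let $X$ be the disjoint union of these sets.

Let $K$ equal $\frac12$ on the diagonal, the color on linked pairs, and $0$ elsewhere. Any pair of nonzero color shows that $K$ is indefinite. For each block $(B,y)$ of each $c(\omega)$, include in $H$ the concept $x_i(\omega)\mapsto y_i$, defined for $i\in B$. Part (ii) follows from (P1), as in Theorem 4.3.

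It remains to prove (i). Write $P_\pm=P(B_\pm)$ and $g(z)=h(z)\,\mathbb E_xh(x)K(x,z)$. On $B_+$ we have $g(z)=P_+-\frac12P(z)\ge\frac12P_+$. On $B_-$ we have $g(z)=\frac32P(z)-P_-$.

If some $z\in B_-$ has $P(z)\ge\frac56P_-$, then $|g(z)|\ge\frac14P_-$ at that point. Otherwise the points of $B_-$ with $P(z)\le\frac12P_-$ have total mass at least $\frac16P_-$, and $|g|\ge\frac14P_-$ on them. In both cases
$$\mathbb E|g|\ge\tfrac12P_+^2+\tfrac1{24}P_-^2\ge\tfrac1{48}.\qquad\Box$$

## 6 Conclusion and Future Work

Allowing an arbitrary kernel changes which classes can be learned under every distribution. On countable sets, $2r$ Mercer kernels always suffice to replace $r$ arbitrary ones, and fewer can leave an error as close to one half as we please. For partial concepts, even a symmetric indefinite kernel lets the SSVM learn where the classical machine fails with every finite list of kernels.

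Our lower bounds concern kernels fixed before the problem is chosen. Some such restriction is necessary, since the SSVM is itself a squared hinge machine, or its smoothing, for the Mercer kernel $\frac1m\sum_jK(x,x_j)'K(z,x_j)$ built from the sample. The bounds also do not cover kernels drawn at random after the problem is fixed. The sets $X_m$ are enormous and the edge in Theorem 4.3 is tiny, so we make no claim about datasets of practical size.

Two questions remain. We do not know how small the input set can be for a given $m$, or whether Theorem 5.1 holds for total concepts.

## Appendix

The argument combines the sampling approximation of [18] with the usual second sample, which takes care of the dependence of the centers on the data.

**Proof of Lemma 2.1** Put $n=\lceil32\beta^2\log(5m)\rceil$ and define $\epsilon$ by
$$\epsilon m=8k+16\big(n\log(4rm+2)+\log(2/\delta)\big).$$
Let $E$ be the event that some $f$ as in the lemma has error above $\epsilon$. Draw a second sample of size $m$. Given a first sample in $E$ and such an $f$, Chebyshev's inequality and $\epsilon m\ge8$ show that, with probability at least $\frac12$, at least $\epsilon m/2$ points of the second sample have $hf\le0$.

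The function $f$ is a convex combination of the at most $4rm+2$ functions $\pm\beta$ and $\pm\beta K_l(\cdot,z)$, where $z$ runs over both samples. Average $n$ independent draws from this combination. At a given point, the average differs from $f$ by $\frac14$ or more with probability at most $2\exp(-n/(32\beta^2))<1/(2m)$. Hence some such average $\tilde f$ satisfies $|\tilde f-f|<\frac14$ at all $2m$ points.

Call a sample point *marked* if $h\tilde f<\frac14$ there. The first sample has at most $k$ marked points, and the second has at least $\epsilon m/2$.

Now exchange the $i$th points of the two samples, independently for each $i$ with probability $\frac12$. This preserves the joint distribution. It also preserves the set of possible averages $\tilde f$, which has at most $(4rm+2)^n$ members. Fix one with $M\ge\epsilon m/2\ge4k$ marked points in total. The number of them in the first sample has mean $M/2$ and depends on at most $M$ exchanges. By Hoeffding's inequality, it is at most $k$ with probability at most $\exp(-M/8)$. Therefore
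$$\Pr(E)\le2(4rm+2)^n\exp(-\epsilon m/16)\le\delta.\qquad\Box$$
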